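# The Trade-off between Margin and Dimension in Semi-Supervised Active Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised active clustering, a learner recovers an expert's clustering by asking whether pairs of points belong together. Suppose that the clustering is center-based in $\mathbb R^m$ and has margin $1+\varepsilon$ around its cluster means. Kim and Ghosh reduced the dependence of the query complexity on the margin from $\varepsilon^{-4}$ to $\varepsilon^{-2}$, at a price that grows with the dimension. We show that the optimal dependence is $\varepsilon^{-(1-2/m)}$ for every $m\ge4$. For a fixed dimension and number of clusters, our upper and lower bounds differ by one factor of $\log(1/\varepsilon)$, and neither depends on the number of points. In the plane, polylogarithmically many queries in $1/\varepsilon$ suffice. In dimension three we place the exponent between $1/3$ and $2/5$. Without the center-based assumption, the exponent is exactly $(m-1)/(m+1)$ in every dimension. An oracle that answers only with probability $q$ costs a further factor $1/q$, which is also optimal.

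## 1 Introduction

A dataset often has several reasonable clusterings, and only a domain expert can say which one is wanted. The expert's time is the scarce resource, so the basic question is how many answers determine the intended clustering.

Ashtiani, Kushagra and Ben-David [2] formalized this as semi-supervised active clustering (SSAC). Each of $k$ clusters lies in a ball around its mean, and enlarging that ball by a factor $\gamma=1+\varepsilon$ captures no other point. Their algorithm estimates a mean from random samples and then finds the radius by binary search. On $n$ points it succeeds with probability $1-\delta$ using $O(k\log n+k^2\varepsilon^{-4}\log(k/\delta))$ same-cluster queries.

Kim and Ghosh [11] allowed the expert to answer "not-sure". They also pointed out that the factor $\varepsilon^{-4}$ is prohibitive when the margin is tight. Using a matrix concentration inequality, they replaced it by $\varepsilon^{-2}$ at the price of a logarithmic dependence on the dimension $m$. If the expert answers with probability $q$, their sample size grows by a factor of about $q^{-(k-1)}$.

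Their comparison raises a question about the problem itself: how many queries does a tight margin require in dimension $m$?

### 1.1 Our Contributions

We determine the exponent of $1/\varepsilon$ in the query complexity, with one exceptional dimension.

| Assumptions | Dimension | Upper bound in [11] | Our upper bound | Our lower bound |
|---|---|---|---|---|
| margin and center-based | $m\ge4$ | $2$ | $1-2/m$ | $1-2/m$ |
| margin and center-based | $m=3$ | $2$ | $2/5$ | $1/3$ |
| margin and center-based | $m=2$ | $2$ | $0$ (polylogarithmic) | $0$ (trivial) |
| margin only | $m\ge2$ | $2$ | $\frac{m-1}{m+1}$ | $\frac{m-1}{m+1}$ |

Every exponent is below $1$. Exact recovery therefore needs far fewer answers than the $\varepsilon^{-2}$ samples used to estimate a mean to the precision of the margin. Our bounds do not depend on $n$, and their dependence on the weakness of the oracle is $1/q$.

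The table also measures the value of the center-based assumption. It is part of the model in [2, 11], but the algorithms there do not use it. Apart from the open case $m=3$, it is worth exactly one dimension. In the plane it turns a polynomial dependence on $1/\varepsilon$ into a polylogarithmic one.

These are results about queries. Our algorithm runs in polynomial time for fixed $k$ and $m$, but unlike those of [2, 11] its running time is exponential in $km$.

**Remark 1.** All proofs are in Appendices A and B.

### 1.2 Related Work

The closest results are [2, 11]. Bressan, Cesa-Bianchi, Lattanzi and Paudice [3, 4] extended exact recovery to ellipsoidal and general convex clusters, without tying the clusters to their means. In that setting the upper bound of [4] grows roughly as $\varepsilon^{-m}\log n$, and the lower bounds have an exponent of about $m/2$. Same-cluster queries have also been used to approximate the $k$-means objective [1, 8], which is a different goal from exact recovery.

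Our algorithm is the classical greedy halving strategy [6, 12]. The new work is in proving that it always has a good query to ask. Three other ingredients come from earlier work.

- The families that we call stars are a form of the star sets of Hanneke and Yang [10].
- The last step of our packing lemma adapts a device of Dudley [7] and of Bronshteyn and Ivanov [5], who pack points displaced along their normals.
- Hiding one special point on a sphere is a standard lower-bound method [3, 6, 9]. In our instances that point must also create its own margin by moving the means.

## 2 Problem Setting

### 2.1 Background

Let $\mathcal X\subset\mathbb R^m$ have $n$ points. For a nonempty $C\subseteq\mathcal X$, let $\mu(C)$ be its mean and $r(C)=\max_{x\in C}\|x-\mu(C)\|$ its radius. A clustering is a partition of $\mathcal X$ into at most $k$ nonempty clusters, where $k\ge2$. Throughout, $\gamma=1+\varepsilon$ with $0<\varepsilon\le1$, and $L=\log_2(2/\varepsilon)$. Constants in $O(\cdot)$ are absolute, while those in $O_k(\cdot)$ may depend on $k$.

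**Definition 1 ($\gamma$-margin).** A clustering has the $\gamma$-margin property if $\|y-\mu(C)\|>\gamma\, r(C)$ for every cluster $C$ and every $y\in\mathcal X\setminus C$.

**Definition 2 (Center-based).** A clustering is center-based if $\|x-\mu(C)\|<\|x-\mu(C')\|$ for all distinct clusters $C,C'$ and all $x\in C$.

### 2.2 Problem Formulation

The learner knows $\mathcal X$, $k$ and $\varepsilon$. It must output the oracle's clustering $\mathcal C$, which has the $\gamma$-margin property.

**Definition 3 (Random-weak oracle).** Given $x,y\in\mathcal X$, a $q$ random-weak oracle either states correctly whether they share a cluster or answers "not-sure". Conditionally on the past, every query, including a repeated one, gets a definite answer with probability at least $q$.

The case $q=1$ is the oracle of [2].

## 3 SSAC under the Margin Property

### 3.1 Algorithm and Guarantee

Let $\mathcal H$ be the set of $\gamma$-margin clusterings of $\mathcal X$. When $\mathcal C$ is known to be center-based, keep only the center-based ones.

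> **Algorithm 1: Greedy SSAC**
> 1. Set $V=\mathcal H$.
> 2. While $|V|>1$:
>    - Choose a pair $x,y$ for which the fraction of clusterings in $V$ that put $x,y$ together is closest to $1/2$.
>    - Query this pair until the answer is definite.
>    - Delete from $V$ the clusterings that contradict the answer.
> 3. Output the remaining clustering.

The output is always $\mathcal C$. The running time, excluding queries, is $(k/\varepsilon)^{O(km)}\,\mathrm{poly}(n)$ by Lemma 6.

**Theorem 1.** For every $m\ge1$ and every $\gamma$-margin clustering, the expected number of queries made by Algorithm 1 is at most
$$\frac{m\,k^{O(1)}L}{q}\;\varepsilon^{-\frac{m-1}{m+1}}.$$

**Remark 2.** Each of our upper bounds is proved as a deterministic bound $T$ on the number of definite answers. The expected number of queries is then at most $T/q$. By a Chernoff bound, $\lceil(2T+8\ln(1/\delta))/q\rceil$ queries suffice with probability $1-\delta$.

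### 3.2 Comparison to Mean Estimation

The algorithms of [2, 11] sample until they know a mean to precision $\varepsilon$, relative to the cluster's radius. The following balance explains why this is unnecessary.

In low dimension, about $1/\eta$ answers determine all but an $\eta$ fraction of a large cluster, and hence its mean to precision $\eta$. The doubtful points then lie in a thin shell around an $(m-1)$-dimensional sphere. Moving the center by $\eta$ can single out only about $(\eta/\varepsilon)^{(m-1)/2}$ of them, one at a time, with margin $\varepsilon$. The two costs meet at $\eta=\varepsilon^{(m-1)/(m+1)}$.

## 4 SSAC for Center-Based Clusterings

### 4.1 Dimension Three and Above

Suppose that a doubtful point may pass from a cluster $A$ to a cluster $B$. In a center-based clustering it must be near the bisector of their means as well as near the sphere of $A$. These two surfaces typically meet in dimension $m-2$, which suggests a saving of one dimension.

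The difficulty is that $B$ may be tiny and may consist entirely of doubtful points. Its mean is then unknown, and the bisector could apparently touch the sphere anywhere. We prove that it cannot. When all the bisectors across which $B$ gains points are nearly tangent, the mean of $B$ is confined to a few small regions.

**Theorem 2.** For every $m\ge4$ and every center-based $\gamma$-margin clustering, the expected number of queries made by Algorithm 1 is at most
$$\frac{m\,k^{O(1)}L}{q}\;\varepsilon^{-(1-2/m)}.$$
For $m=3$ the same bound holds with $\varepsilon^{-2/5}$ as the last factor.

No assumption is made on the relative sizes or radii of the clusters.

### 4.2 The Plane

In the plane, a circle and a bisector meet in at most two points, so only tangent contacts can be expensive. An identity for the $k$-means cost shows that tangent contacts alone cannot support many different clusterings.

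**Theorem 3.** For every center-based $\gamma$-margin clustering in $\mathbb R^2$, the expected number of queries made by Algorithm 1 is $O_k(L^{k^2+3})/q$.

## 5 Lower Bounds

**Theorem 4.** Let $\varepsilon\le10^{-5}$. Consider any randomized algorithm that recovers $\mathcal C$ with probability at least $1/2$ on every instance, for every $q$ random-weak oracle. Its worst-case expected number of queries is

(a) $\Omega\big(kq^{-1}\varepsilon^{-(m-1)/(m+1)}\big)$ for $\gamma$-margin clusterings in $\mathbb R^m$, $m\ge2$;

(b) $\Omega\big(kq^{-1}\varepsilon^{-(1-2/m)}\big)$ for center-based $\gamma$-margin clusterings in $\mathbb R^m$, $m\ge3$.

The constants are absolute.

Thus Theorem 1 for $m\ge2$ and Theorem 2 for $m\ge4$ are optimal up to the factor $mk^{O(1)}L$.

## 6 Conclusion and Future Work

When the centers are the cluster means, the cost of a tight margin is sublinear in $1/\varepsilon$ in every fixed dimension. We have found its exponent in every case except center-based clusterings in $\mathbb R^3$, which remains open. We have not optimized the power of $k$, and we do not know whether the same query bounds can be reached in time polynomial in $k$. It would also be interesting to extend them to the distance-weak oracles of [11].

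## Appendix A. A Packing Inequality

The following lemma bounds the number of points that can each be separated from the rest by several spheres at once. Each additional sphere removes one dimension.

**Lemma 5.** Let $s\in\{2,3\}$ and let $o_1,\dots,o_s\in\mathbb R^m$ be affinely independent. Let $H_t$ be the distance from $o_t$ to the affine hull of the others. Fix radii $0<\omega_t\le H_t/10$ and signs $\sigma_t=\pm1$.

Let $x_1,\dots,x_N$ lie in a set of diameter at most $\ell$, and let $\|c_{t,i}-o_t\|\le\omega_t$. Suppose that for all $i\ne j$ the quantity
$$\sigma_t\big(\|x_i-c_{t,i}\|^2-\|x_j-c_{t,i}\|^2\big)$$
is nonnegative for every $t$, and is at least $\zeta>0$ for $t=1$. Then
$$N\le\big(1+9\sqrt{\ell\omega_1/\zeta}\big)^{m+1-s}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the affine hull $E$ of the $o_t$. Let $\phi_u(c)$ be the $u$-th barycentric coordinate of $\Pi c$. The function $\phi_u$ is $(1/H_u)$-Lipschitz. For each $i$, consider the equations
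$$\sum_t\frac{\sigma_t\nu_t}{\omega_t}\phi_u(c_{t,i})=\frac{\sigma_u}{\omega_u},\qquad u=1,\dots,s.\tag{1}$$
After multiplying the $u$-th equation by $\sigma_u\omega_u$, they read $(I+M)\nu=\mathbf 1$ with $|M_{ut}|\le\omega_u/H_u\le1/10$. So there is a solution with $|\nu_t-1|\le3/7$ for all $t$.

Define
$$F_i(x)=\sum_t\frac{\sigma_t\nu_t}{\omega_t}\|x-c_{t,i}\|^2,\qquad w_i=\sum_t\frac{\sigma_t\nu_t}{\omega_t}(c_{t,i}-\Pi c_{t,i}).$$
Then $w_i\perp E$ and $\|w_i\|\le5$. We have $\sum_u\phi_u=1$ and $\sum_u\phi_u(c)o_u=\Pi c$, so (1) gives
$$F_i(x)=\sum_t\frac{\sigma_t}{\omega_t}\|x-o_t\|^2-2\langle x,w_i\rangle+\text{const}_i .$$
By hypothesis, $F_i(x_i)-F_i(x_j)\ge\zeta/(2\omega_1)$. Adding the same inequality with $i$ and $j$ exchanged yields
$$-2\langle x_i-x_j,w_i-w_j\rangle\ge\zeta/\omega_1.$$

Let $y_i$ be the component of $(x_i-x_1)/\ell$ orthogonal to $E$. Then
$$\|(y_i-w_i)-(y_j-w_j)\|^2\ge-4\langle y_i-y_j,w_i-w_j\rangle\ge\frac{2\zeta}{\ell\omega_1}.$$
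The points $y_i-w_i$ lie in a ball of radius $6$ in dimension $m+1-s$. Comparing volumes gives the bound. ∎

Two choices of centers satisfy the hypothesis with sign $-1$.

- **(S1)** The choice $c_i=x_i$ always does.
- **(S2)** The choice $c_i=x_i+\lambda u_i$ with $\lambda>0$ does, provided $\langle x_i-x_j,u_i\rangle\ge0$ for all $j$.

## Appendix B. Proofs and Supplementary Analyses

### B.1 Counting the Candidates

**Lemma 6.** We have $|\mathcal H|\le(101k/\varepsilon)^{(m+1)k}$, and $\mathcal H$ can be listed in time $(k/\varepsilon)^{O(km)}\mathrm{poly}(n)$.

*Proof.* Let $D>0$ be the diameter of $\mathcal X$, and let $\zeta=\varepsilon D/(32k)$.

Suppose that some cluster has radius $r\ge D/(8k)$. Then $\varepsilon r\ge4\zeta$. So this cluster is cut out by a ball whose center lies in a fixed $\zeta$-net of a radius-$D$ ball containing $\mathcal X$, and whose radius is a multiple of $\zeta$. There are at most $G=(100k/\varepsilon)^{m+1}$ such choices.

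Otherwise, project onto the line through a diametral pair. The clusters project into at most $k$ intervals of length less than $D/(4k)$. The largest gap between consecutive projected points exceeds $D/(4k)$, so no cluster straddles it. This gap depends only on $\mathcal X$.

Deleting clusters preserves the margin property. Hence the largest possible number $T(j)$ of margin clusterings with at most $j\le k$ clusters satisfies $T(1)=1$ and
$$T(j)\le G\,T(j-1)+\sum_{i=1}^{j-1}T(i)\,T(j-i).$$
By induction $T(j)\le(G+k)^{j-1}$. The same recursion, with a grid as the net, lists the candidates, and each is then checked directly. ∎

### B.2 The Majority Clustering

Let $V\subseteq\mathcal H$ with $|V|\ge2$, and let $P$ be the uniform distribution on $V$. Call a pair of points *$p$-splitting* if the probability that they share a cluster lies in $(p,1-p)$. If every such $V$ has a $p$-splitting pair, then the number of definite answers used by Algorithm 1 is at most
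$$1+p^{-1}\ln|\mathcal H|\le p^{-1}\,m\,k^{O(1)}L.\tag{2}$$

To prove Theorems 1–3, we therefore **assume that $V$ has no $p$-splitting pair** and derive a contradiction for a suitable $p$. Put $\beta=10kp$ and $\eta=60k^2p$. In all cases $\eta\le1/169$.

Call two points equivalent if they share a cluster with probability at least $1-p$. This relation is transitive because $1-2p>p$. It has at most $k$ classes because $\binom{k+1}2p<1$. Order the classes so that $|G_1|\ge|G_2|\ge\cdots$, and let $g$ be the partition they form. Write $a_l=\mu(G_l)$ and $r_l=r(G_l)$. Choose $z_l\in G_l$ with $\|z_l-a_l\|=r_l$.

For $h\in V$, let $C_l=C_l(h)$ be the cluster containing $z_l$. A point $x\in G_l$ *strays* in $h$ if $x\notin C_l$. Each point strays with probability at most $p$.

Call $h$ *regular* if the clusters $C_l$ are distinct and at most $\beta|G_l|$ points of each $G_l$ stray. By a union bound and Markov's inequality, $h$ is irregular with probability at most $k^2p/2+1/10\le1/5$. Also $P(h=g)\le1/2$. So the set $\mathcal R$ of regular $h\ne g$ satisfies
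$$P(\mathcal R)\ge3/10.\tag{3}$$
Every $h\in\mathcal R$ has a stray point.

Suppose that each $h$ in a family $\mathcal F\subseteq V$ is assigned one of its stray points, called its *marked point*. A *star* is a subfamily in which no member's marked point strays in another member.

**Lemma 7.** If all stars in $\mathcal F$ have size at most $N$, then $P(\mathcal F)\le2pN$.

*Proof.* Join two members if the marked point of one strays in the other. A marked point strays in at most $p|V|-1$ other members, so the average degree is at most $2p|V|-2$. By Turán's theorem there is an independent set of size at least $|\mathcal F|/(2p|V|)$. ∎

For regular $h$, call $C_l$ *stable* if it contains no point of $G_1\cup\dots\cup G_{l-1}$.

**Lemma 8.**

(a) If $z_l\in Y$, $|G_l\setminus Y|\le\beta|G_l|$ and $|Y\setminus G_l|\le k\beta|G_l|$, then $\|\mu(Y)-a_l\|\le\eta\, r(Y)/2$.

(b) If $C_l$ is stable and $x\in G_l$ strays, then $r_l>0$, $\|\mu(C_l)-a_l\|\le\eta r_l$, and
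$$(1-\eta)r_l\le r(C_l)<\|x-\mu(C_l)\|\le(1+\eta)r_l.$$

*Proof.* (a) Let $e=\|\mu(Y)-a_l\|$. The vectors $x-\mu(Y)$ sum to zero over $Y$, and to $|G_l|(a_l-\mu(Y))$ over $G_l$. Hence $e\le\beta(r_l+e)+k\beta\, r(Y)$. Since $z_l\in Y$, we have $r_l\le r(Y)+e$. Together these give $e\le3k\beta\, r(Y)=\eta\, r(Y)/2$.

(b) All points of $C_l\setminus G_l$ are strays from classes no larger than $G_l$, so (a) applies to $C_l$. Then
$$r(C_l)<\|x-\mu(C_l)\|\le r_l+\eta\, r(C_l)/2,$$
so $r(C_l)<2r_l$. The claims follow from (a), from $z_l\in C_l$, and from the triangle inequality. ∎

**Lemma 9.** Every $h\in\mathcal R$ has a cluster $B=Y\sqcup D$ such that:

- $D$ is nonempty and consists of strays from classes $G_l$ whose cluster $C_l$ is stable;
- either $Y$ is empty, or $\|\mu(Y)-a_j\|\le\eta\, r(B)$ for some $j$.

*Proof.* If some $C_j$ is unstable, take the smallest such $j$. Let $B=C_j$ and $D=B\cap(G_1\cup\dots\cup G_{j-1})$.

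Otherwise let $B$ be any cluster that contains a stray, and let $D$ be its set of strays. Then either $Y$ is empty, or $B=C_j$ and $Y=C_j\cap G_j$ for some $j$.

Whenever $Y$ is nonempty, Lemma 8(a) applies to it, and $r(Y)\le2r(B)$. ∎

Fix such a $B$ for each $h\in\mathcal R$, and call $l$ a *donor* if $G_l$ meets $D$. In B.3 and B.4 the marked point $x$ lies in $D$, and we group the clusterings by the donor $l$ with $x\in G_l$.

Within one group, normalize so that $a_l=0$ and $r_l=1$, and write $\alpha=\mu(C_l)$. Lemma 8 gives
$$\|\alpha\|\le\eta,\qquad 1-2\eta\le\|x\|\le1.$$
In a star $h_1,h_2,\dots$, the cluster $C_l(h_i)$ contains $x_j$ for $j\ne i$ and does not contain $x_i$. The margin property gives
$$\|x_i-\alpha_i\|^2-\|x_j-\alpha_i\|^2\ge2\varepsilon(1-\eta)^2\ge\varepsilon.\tag{4}$$

Adding (4) to its counterpart with $i,j$ exchanged gives
$$2\varepsilon\le2\langle x_i-x_j,\alpha_j-\alpha_i\rangle\le8\eta.$$
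If $\eta<\varepsilon/4$, then all stars have size one. Lemma 7 then gives $P(\mathcal R)\le2kp$, contradicting (3). **So in B.3 and B.4 we may assume $\eta\ge\varepsilon/4$.**

### B.3 Proof of Theorem 1

Mark any point of $D$. Split each donor's group into $2^{O(m)}$ families in which the marked points have diameter at most $1/20$.

For a star in one family, apply Lemma 5 with $s=2$, $(o_1,o_2)=(0,x_1)$ and $(\omega_1,\omega_2)=(\eta,1/20)$. Its hypothesis follows from (4) and (S1). The star therefore has size at most $(1+9\sqrt{\eta/\varepsilon})^{m-1}$.

By Lemma 7, and since $2p\le\eta$,
$$P(\mathcal R)\le k\,2^{O(m)}\,\eta\,(\eta/\varepsilon)^{(m-1)/2}.$$
Choose $p$ so that $\eta=k^{-K}\varepsilon^{(m-1)/(m+1)}$, where $K$ is a large absolute constant. The right side is then at most $k^{O(m)-K(m+1)/2}<3/10$, contradicting (3). The theorem follows from (2). ∎

### B.4 Proof of Theorem 2

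Let $m\ge3$. For $h\in\mathcal R$ write $b=\mu(B)$. For each donor $t$ put
$$\alpha^{(t)}=\mu(C_t),\qquad\kappa_t=1-\frac{\|b-\alpha^{(t)}\|^2}{4r_t^2}.$$
The number $\kappa_t$ measures how deeply the bisector cuts into the donor's ball.

Let $l$ be a donor that maximizes $\kappa_l$, and mark a point $x\in D\cap G_l$. Use the normalization of B.2, and put $u=(b-\alpha)/\|b-\alpha\|$. Set
$$\rho_0=\max\{13\sqrt\eta,\ \varepsilon/(4\eta)\}\le1.$$
Let $\rho$ be the smallest of $\rho_0,2\rho_0,4\rho_0,\dots$ with $\rho^2\ge\kappa_l$. Then $\rho\le2$ and $\eta\le\rho^2/169$.

For $y\in D\cap G_t$, the center-based property and Lemma 8 give $\|y-b\|<\|y-\alpha^{(t)}\|\le(1+\eta)r_t$. By the parallelogram law,
$$\Big\|y-\frac{\alpha^{(t)}+b}2\Big\|^2\le(\kappa_t+3\eta)r_t^2\le4\rho^2r_t^2.\tag{5}$$
In particular $|\kappa_t|\le\rho^2$ for every donor.

**Step 1: location.** *For fixed $l$ and $\rho$, the pair $(x,u)$ lies in one of $k^{O(m)}$ sets of diameter $O(\rho)$.*

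This is trivial if $\rho\ge1/10$, so assume $\rho<1/10$. Since $z_l\notin B$,
$$r(B)<\|z_l-b\|\le\|z_l-\alpha\|+\|\alpha-b\|\le4.$$
For any donor $t$ and $y\in D\cap G_t$, (5) gives
$$r(B)\ge\|y-b\|\ge\big(\sqrt{1-\rho^2}-2\rho\big)r_t\ge r_t/2.$$
Thus $r_t\le8$. Lemma 8 and (5) now yield
$$y=\tfrac12(a_t+b)+O(\rho),\qquad\|b-a_t\|^2=4r_t^2+O(\rho^2).\tag{6}$$

Let $\lambda_t=|D\cap G_t|/|B|$ and $\lambda=\sum_t\lambda_t$. Since $b$ is the mean of $Y\sqcup D$, Lemma 9 and (6) give
$$(1-\lambda/2)\,b=(1-\lambda)a_j+\sum_t(\lambda_t/2)\,a_t+O(\rho),$$
where the term in $a_j$ is absent if $Y$ is empty. So $b$ is within $O(\rho)$ of a convex combination $w$ of $a_j$ and the donors' points $a_t$. By Carathéodory's theorem, a set $T$ of at most $m+1$ donors suffices. There are $k^{O(m)}$ possible pairs $(T,j)$.

Consider two clusterings with the same $l,\rho,T,j$, and let $b,b'$ be the means of their clusters $B$. If $a_j$ is present, name them so that $\|b'-a_j\|\le\|b-a_j\|$. The function
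$$y\longmapsto\|b'-y\|^2-\|b-y\|^2$$
is affine. It is at most $0$ at $a_j$, and by (6) it is $O(\rho^2)$ at $a_t$ for each $t\in T$. Hence it is at most $O(\rho^2)$ at the point $w$ associated with $b$. Therefore $\|b'-w\|=O(\rho)$, and so $\|b-b'\|=O(\rho)$.

By (6), both $x$ and $u$ equal $b/2+O(\rho)$. This proves Step 1.

Subdividing further, for each $l$ and $\rho$ we obtain $k^{O(m)}$ families in which $x$ and $u$ each vary by at most $\rho/160$.

**Step 2: stars with $\rho=\rho_0$.** Apply Lemma 5 as in B.3, now with $\ell=\rho_0$. A star has size at most $(1+9\sqrt{\rho_0\eta/\varepsilon})^{m-1}$.

**Step 3: stars with $\rho>\rho_0$.** Here $\kappa_l>\rho^2/4$. Consider a star with at least two members. In $h_1$, the point $x_1$ lies in $B$ and the point $x_2$ lies in $C_l$. They are on opposite sides of the bisector, so
$$\langle x_1-\alpha_1,u_1\rangle>0,\qquad\langle x_2-\alpha_1,u_1\rangle<\sqrt{1-\kappa_l}\le1-\rho^2/8.$$
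Thus $\xi=\langle x_2,u_1\rangle$ lies between $-1/50$ and $1-\rho^2/8+\eta$.

If $\xi\ge0$, then $\xi^2\le\xi$, and
$$\|x_2\|^2-\xi^2\ge\rho^2/8-5\eta\ge\rho^2/16.$$
If $\xi<0$, then $\|x_2\|^2-\xi^2\ge1/4\ge\rho^2/16$.

It follows that the triangle $(o_1,o_2,o_3)=(0,\,x_2,\,x_2+u_1)$ has area at least $\rho/8$. Its sides have length at most $2$, so its altitudes are at least $\rho/8$.

Apply Lemma 5 with $s=3$, centers $(\alpha_i,\ x_i,\ x_i+u_i)$ and radii $(\eta,\ \rho/160,\ \rho/80)$. Its hypothesis follows from (4), (S1) and (S2). Condition (S2) holds because the bisector in $h_i$ separates $x_i$ from every other $x_j$. The star therefore has size at most $(1+9\sqrt{\rho\eta/\varepsilon})^{m-2}$.

**Step 4: summation.** We have $\rho\eta/\varepsilon\ge1/4$ for every $\rho$, and the sum over the dyadic values of $\rho$ is geometric. Lemma 7 and the definition of $\rho_0$ give
$$P(\mathcal R)\le k^{O(m)}\,\eta\left[(\eta/\varepsilon)^{(m-2)/2}+(\eta^{3/2}/\varepsilon)^{(m-1)/2}\right].$$
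Choose $p$ so that $\eta=k^{-K}\varepsilon^{\theta}$, where
$$\theta=\max\Big\{\frac{m-2}{m},\ \frac{2(m-1)}{3m+1}\Big\}.$$
The right side is then at most $k^{O(m)-Km/2}$. For a large absolute constant $K$ this contradicts (3).

Finally, $\theta=1-2/m$ when $m^2-3m-2\ge0$, which holds for $m\ge4$. For $m=3$ we get $\theta=2/5$. The theorem follows from (2). ∎

### B.5 Proof of Theorem 3

Let $m=2$ and $p=c_kL^{-k^2-2}$, where $c_k>0$ is sufficiently small in terms of $k$.

For $h\in\mathcal R$, number arbitrarily the clusters that contain no $z_l$, so that every cluster is some $C_j$. For $e=(l,j)$ with $l\ne j$, put $D_e=G_l\cap C_j$. The pairs $e$ with $D_e\ne\emptyset$ form a directed graph. Choose a weakly connected component $(I,E)$ with $E\neq\emptyset$.

The union $\mathcal X_I$ of the clusters indexed by $I$ equals the union of the classes indexed by $I$, so it depends only on $I$. Write $n_I=|\mathcal X_I|$, and scale so that $\mathcal X_I$ has diameter $1$. Put
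$$\tau=(\varepsilon^2/24)^{k+1}/k,\qquad n_0=\tau^4n_I.$$

Round the numbers $|C_i|+n_0$ for $i\in I$, and $|D_e|+n_0$ for $e\in E$, down to powers of $1.1$. Call the results $w_i$ and $w_e$. There are at most $k^2$ of them, and each has $O_k(L)$ possible values. By (3), some family $\mathcal F$ of probability $W=\Omega_k(L^{-k^2})$ shares $(I,E)$ and all these values.

For $e=(l,j)$, regularity gives $|D_e|\le\min(|C_l|,|C_j|)$, so $w_e\le1.1\min(w_l,w_j)$.

For $h,h'\in\mathcal F$, write $\mu_i$ and $\mu_i'$ for the means of $C_i$ and $C_i'$, and put $v_i=\mu_i-\mu_i'$. Define
$$\operatorname{dist}(h,h')^2=\frac1{n_I}\sum_{i\in I}w_i\|v_i\|^2.$$
This is a Euclidean distance on tuples of means, in dimension at most $2k$. The family $\mathcal F$ has diameter at most $2$.

For each $h$ and each $e\in E$, fix a point $x_e\in D_e$. Call $h,h'$ *independent* if no $x_e$ strays in $h'$ and no $x_e'$ strays in $h$. Each point strays with probability at most $p$. Hence any two subfamilies, possibly equal, that each have probability greater than $2k^2p$ contain an independent pair.

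**Step 1: independent clusterings are at distance at least $\tau/2$.**

Let $d_e=\|x_e-x_e'\|$, and let $i$ be an endpoint of $e$. One of these two points, say $y$, lies in $C_i\setminus C_i'$. The other, $y'$, lies in $C_i'\setminus C_i$. The margin gives $r(C_i),r(C_i')\le d_e/\varepsilon$, and so $\|v_i\|\le3d_e/\varepsilon$.

Since $\|y'-\mu_i\|\ge d_e/2$, the margin also gives
$$\|y'-\mu_i\|^2-\|y-\mu_i\|^2\ge(1-\gamma^{-2})\|y'-\mu_i\|^2\ge\varepsilon d_e^2/8.$$
Adding the corresponding inequality for $h'$ yields $2\langle y-y',v_i\rangle\ge\varepsilon d_e^2/4$. Hence $\|v_i\|\ge\varepsilon d_e/8$.

The values $d_e$ of adjacent edges are thus within a factor $24/\varepsilon^2$. By connectivity, $1=\operatorname{diam}\mathcal X_I\le3k\max_ed_e/\varepsilon$. Therefore $\|v_i\|\ge\tau$ for every $i\in I$. Since $\sum_iw_i\ge n_I/1.1$, Step 1 follows.

**Step 2: strays lie near midpoints.** *Fix $e=(l,j)$ and a subfamily in which $\mu_l$ and $\mu_j$ each vary by at most $\sigma$. The members that have a point of $D_e$ farther than $1000\sigma$ from $\bar\mu=(\mu_l+\mu_j)/2$ have total probability $O(p\log(2+1/\sigma))$.*

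Mark such a point $x$, and let $u$ be the unit vector along $\mu_j-\mu_l$. Split these members according to a dyadic scale $d\ge1000\sigma$ with $d<\|x-\bar\mu\|\le2d$. Split each scale into $O(1)$ families in which $x$ varies by at most $d/200$ and $u$ by at most $1/200$. By Lemma 7, it suffices to rule out a star $h_1,h_2$ in one family.

The point $x_1$ lies in $C_j(h_1)$ and in $C_l(h_2)$. Therefore
$$\langle x_1-\bar\mu(h_1),u_1\rangle>0>\langle x_1-\bar\mu(h_2),u_2\rangle.$$
These two numbers differ by at most $d/100+\sigma$. So $x_1$ is at distance at least $d/2$ from the line through $\mu_l(h_1)$ and $\mu_j(h_1)$.

Let $t$ be the distance between those two means, and put $\lambda=t+d$. The triangle $(\mu_l(h_1),\,x_1,\,x_1+\lambda u_1)$ has area at least $\lambda d/4$ and sides at most $3\lambda$. Its altitudes are therefore at least $d/6$.

We have $t\|u_1-u_2\|\le4\sigma$. So the centers $(\mu_l(h_i),\,x_i,\,x_i+\lambda u_i)$ are within $0.014d<d/60$ of the corresponding vertices. Lemma 5 applies with some $\zeta>0$, by the margin of $C_l$, (S1) and (S2). Its exponent is $m+1-s=0$, so the star has only one member. This proves Step 2.

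**Step 3: two small groups far apart.**

Let $J=\lceil\log_2(16/\tau)\rceil$. Let $M(s)$ be the largest probability of the part of $\mathcal F$ inside a ball of radius $2^{1-s}$. Then $M(0)=W$, while Step 1 gives $M(J)\le2k^2p\le W/2$. Choose $s<J$ with $M(s)-M(s+1)\ge W/(2J)$, and put $\Delta=2^{1-s}\ge\tau/8$.

Let $c\le1/8$ be a small constant depending on $k$. Partition an optimal ball of radius $\Delta$ into $Z=O_k(1)$ cells of diameter at most $c\Delta$. Call a cell heavy if its probability is at least $W/(4JZ)$.

The heavy cells have total probability greater than $M(s+1)$, so they do not fit in a ball of radius $\Delta/2$. Hence there are two heavy cells such that every $h$ in the first and every $h'$ in the second satisfy
$$\Delta/4\le\operatorname{dist}(h,h')\le2\Delta.$$

For $e=(l,j)$ put $\Lambda_e=\Delta\sqrt{n_I/w_e}$. Within a cell, $\mu_l$ and $\mu_j$ vary by at most $2c\Lambda_e$. Between the two cells, $\|v_l\|,\|v_j\|\le3\Lambda_e$.

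Apply Step 2 to each edge and each of the two cells, with $\sigma=2c\Lambda_e\ge c\tau/8$. This discards probability $O_k(pL)$. Each cell has probability $\Omega_k(L^{-k^2-1})$, so for small $c_k$ more than $2k^2p$ remains in each. Choose an independent pair $h,h'$ from the remainders. For all $x\in D_e$ and $x'\in D_e'$,
$$x-x'=\tfrac12(v_l+v_j)+O(c\Lambda_e).\tag{7}$$

**Step 4: comparing $k$-means costs.**

Let $f_i(x)=\frac12(\|x-\mu_i'\|^2-\|x-\mu_i\|^2)$. This is an affine function with gradient $v_i$. It sums to $|C_i|\|v_i\|^2/2$ over $C_i$, and to $-|C_i'|\|v_i\|^2/2$ over $C_i'$.

Put $\psi_e=f_j-f_l$ for $e=(l,j)$. Comparing both clusterings with $g$ gives
$$\sum_{i\in I}\frac{|C_i|+|C_i'|}2\|v_i\|^2=\sum_{e\in E}\Big(\sum_{x\in D_e}\psi_e(x)-\sum_{x'\in D_e'}\psi_e(x')\Big).\tag{8}$$

Independence and the center-based property give $\psi_e(x_e)>0>\psi_e(x_e')$. So the term for $e$ in (8) is at most
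$$1.1\,w_e\Big(\max_{D_e}\psi_e-\min_{D_e'}\psi_e\Big).$$
By (7), this equals
$$1.1\,w_e\Big(\tfrac12\langle v_l+v_j,\,v_j-v_l\rangle+O(c\Lambda_e^2)\Big)\le0.55\,w_e\|v_j\|^2+O(c)\,\Delta^2n_I.$$

The weights of the edges entering $j$ sum to at most $1.1w_j+kn_0$. The left side of (8) is at least $\sum_i(w_i-n_0)\|v_i\|^2$. Dividing by $n_I$ and using $\|v_i\|\le1$, we obtain
$$(1-0.605)\operatorname{dist}(h,h')^2\le O(ck^2)\,\Delta^2+2k^2\tau^4.$$

The left side exceeds $\Delta^2/50$. On the right, $2k^2\tau^4\le128k^2\tau^2\Delta^2<10^{-6}\Delta^2$. For sufficiently small $c$ this is a contradiction. The theorem follows from (2). ∎

### B.6 Proof of Theorem 4

Let $d=m-1$ in (a) and $d=m-2$ in (b). Let $N$ be the largest even integer below $(72\varepsilon)^{-d/(d+2)}$. Then $N\ge10$ and $N=\Omega(\varepsilon^{-d/(d+2)})$. With $\theta=N^{-1/d}/2$ we have
$$1+\frac{\theta^2}{6N}>1+3\varepsilon\ge\gamma^2.\tag{9}$$

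The ball of radius $1/2$ in $\mathbb R^d$ contains a $\theta$-separated set of size $(2\theta)^{-d}=N$. Lift $N/2$ of its points to the upper unit hemisphere and add their antipodes. This gives a set $U\subset\mathbb R^{d+1}$ of $N$ unit vectors with sum zero, such that $\langle u,w\rangle\le1-\theta^2/2$ for distinct $u,w\in U$.

We construct one clustering for each *special point* $u\in U$.

**Instance for (a).** Take the clusters $\{u\}$ and $U\setminus\{u\}$. The first has radius zero. The second has mean $-u/(N-1)$ and squared radius at most $2$. The squared distance from $u$ to this mean exceeds the squared radius by at least $\theta^2/(N-1)$. By (9), the margin property holds.

**Instance for (b).** Put $M=2N$ and $\lambda=\sqrt{1+(4-\theta^2)/M}$. The data consist of:

- the points $(w,0)$ for $w\in U$;
- $N+1$ upper points at $(0,\,M/(N+1))$;
- $M-1$ lower points at $(0,\,-\lambda M/(M-1))$.

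Let $B$ consist of the lower points and $(u,0)$, and let $A$ be the rest. Both clusters have $M$ points, with $\mu(A)=(-u/M,1)$ and $\mu(B)=(u/M,-\lambda)$. Therefore
$$\|(w,0)-\mu(A)\|^2=2+\frac1{M^2}+\frac{2\langle w,u\rangle}M,$$
$$\|(w,0)-\mu(B)\|^2=2+\frac1{M^2}+\frac{4-\theta^2-2\langle w,u\rangle}M.$$

The first quantity exceeds the second for $w=u$, and is smaller than the second for $w\ne u$. Both lie in $[1.5,\,2.5]$. The upper and lower points have squared distance less than $1.5$ from their own mean, and at least $4$ from the other mean. So the clustering is center-based.

Each squared radius is at most $3$, and the squared distance of every outside point exceeds it by at least $\theta^2/M$. By (9), the margin property holds. The defining inequalities are strict, so a small perturbation makes the repeated points distinct.

**Counting queries.** Place $\lfloor k/2\rfloor$ copies of the instance far apart. Choose their special points independently and uniformly. Let the oracle answer each query independently with probability $q$.

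We may strengthen the oracle so that a definite answer reveals, for each endpoint, whether it is special. This information determines the original answer. If the algorithm makes $T$ queries in expectation, it then inspects at most $2qT$ points in expectation.

Suppose that $T<\lfloor k/2\rfloor N/(200q)$. Then some copy receives fewer than $N/100$ inspections in expectation, so it receives more than $N/10$ with probability at most $1/10$. Count the final output as one further inspection. The special point of this copy is among the first $\lfloor N/10\rfloor+1$ distinct points inspected there with probability at most $1/5$. The algorithm therefore succeeds with probability at most $3/10$, a contradiction. ∎
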